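# Exact Performance Ratios for Distribution-Free Profit Maximization in Inventory Management

Claude

*Autonomous unpublished manuscript*

We consider a firm that orders a single product before seeing each period's demand and has no prior information about demand. Wagner (2010) evaluated strategies for this problem by a performance ratio, and gave bounds on that ratio for durable products with backlogging and no fixed ordering costs. We determine the best-possible ratio exactly. The formula covers time-varying data with positive margins, any rates of spoilage and backlogging, and any finite set of possible horizons. Randomization does not improve it. It remains valid for arbitrary fixed ordering costs when the guarantee includes an additive term.

We then minimize the additive term, requiring the guarantee for all nonnegative demands. For perishable products with lost sales, we find its exact value. For durable products with backlogging and stationary data, it grows linearly with the horizon. We find the exact deterministic growth rate when the holding cost is at most the shortage cost and the margin is sufficiently large. We also show that randomization halves the rate in the limit where the shortage cost is small relative to the margin.

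*Key words:* inventory theory; online optimization; performance ratio; fixed ordering costs; randomized algorithms

*MSC subject classification:* Primary: 90B05; secondary: 68W27, 90C47

## 1. Introduction

A firm that knows nothing about future demand cannot be sure of a profit. It can still limit how far it falls short of a competitor who knows every demand in advance. Wagner [14] proposed to measure this shortfall relative to the competitor's profit, and called its worst-case value the *performance ratio*.

For durable products with backlogging, Wagner studied the strategy that orders the previous period's demand, which we call the *lag-one* strategy. Let $m_i$ be the unit margin and $s_i$ the unit shortage cost in period $i$. For $n$ periods without fixed ordering costs, Theorem 4.1 of [14] states that this strategy is best-possible and that its ratio satisfies

$$
1+\max_{i\le n}\frac{s_i+\dots+s_n}{m_i+\omega}\ \le\ \rho\ \le\ 1+\max_{i\le n}\frac{s_i+\dots+s_n}{m_i},\tag{1}
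$$

where $\omega\ge0$ depends on the data. The exact value was left open. So were the effect of randomization and two hybrid models: durable products with lost sales, and perishable products with backlogging. We resolve these questions.

Much distribution-free inventory theory retains some knowledge of demand, such as its moments; see Scarf [11] and Perakis and Roels [10]. Competitive analysis (Borodin and El-Yaniv [2]) requires none, but in lot sizing it has mainly been applied to costs. Wagner [15] treats the cost versions of the models in [14]. Van den Heuvel and Wagelmans [13] prove a lower bound of 2 for a general class of online lot-sizing rules.

Single-item make-to-order lot sizing is equivalent to TCP acknowledgment. For that problem, Dooly et al. [4] obtain the deterministic ratio 2, and Karlin et al. [6] obtain the randomized ratio $e/(e-1)$. Schiavo [12] gives sharp additive bounds for the classical threshold rule in terms of the number of changes in demand. Buchbinder et al. [3], Moseley et al. [9], and Azar and Lewkowicz [1] study online joint replenishment. These cost guarantees do not determine the performance ratio for profit, and we know of no earlier improvement of (1).

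### 1.1. Contributions

Our first result, Theorem 3.1, gives the best-possible ratio in a model that contains both models of [14] and both hybrids. A deterministic strategy attains it, and no randomized strategy does better. If the horizon may end in any of the periods $1,\dots,N$, the ratio is

$$
1+\max_{i\le N}\frac{s_i}{v_i},
$$

where $v_i\ge m_i$ is the unit revenue in period $i$ minus the cheapest cost of having a unit available then. Fixed ordering costs affect only the additive term of the guarantee.

For stationary data, this replaces the upper bound $1+ns/m$ in (1) by the exact value $1+s/m$. It also shows that the lower bound in (1) is incorrect in general. We confirm that the lag-one strategy is best-possible when the horizon is unknown, and we show that it can be worse than optimal by an arbitrarily large factor when the horizon is known.

Our second group of results concerns the smallest additive term compatible with the best-possible ratio. Theorem 4.1 gives it in closed form for perishable products with lost sales. For durable products with backlogging, take stationary data with fixed cost $K$ and holding cost $h$, and let

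$$
g=\frac Km\cdot\frac{hs}{h+s}.
$$

If $h\le s$ and $s(h+s)\le mh$, the best deterministic additive term is $gn+O(1)$ (Theorem 5.1). For all stationary data, we determine the best randomized growth rate within a factor of four. As $s/m\to0$, the deterministic and randomized rates are $(1+o(1))g$ and $(1+o(1))g/2$, respectively (Theorem 5.2).

Finally, Theorem 5.3 gives the exact ratio for the discounted infinite-horizon model without fixed costs.

**Outline of this paper.** Section 2 sets up the model, and §3 derives the best-possible ratio. We specialize to perishable products with lost sales in §4 and to durable products with backlogging in §5. Section 6 lists the questions that remain.

## 2. Preliminaries

### 2.1. Notation

Vectors are bold, a prime denotes transposition, and $\mathbf e_i$ is the $i$th unit vector. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and use $\mathbf 1\{\cdot\}$ for an indicator. Cumulative demand is $D_i=d_1+\dots+d_i$, with $D_0=0$. Constants in $O(1)$ may depend on the cost data, but not on the horizon or the demands.

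### 2.2. Model derivation

Period $i$ has unit revenue $r_i$, unit ordering cost $c_i>0$, holding cost $h_i>0$, shortage cost $s_i>0$, and fixed ordering cost $K_i\ge0$. As in [14], we make the following assumption throughout.

**Assumption 2.1.** *Every margin $m_i=r_i-c_i$ is positive.*

A fraction $\theta_i\in[0,1]$ of leftover stock survives to the next period, and a fraction $\phi_i\in[0,1]$ of unmet demand waits. Let $A_i$ and $B_i$ be the stock and backlog entering period $i$, with $A_1=B_1=0$. An order $q_i\ge0$ and a demand $d_i\ge0$ give

$$
I_i=A_i+q_i-B_i-d_i,\qquad A_{i+1}=\theta_iI_i^+,\qquad B_{i+1}=\phi_iI_i^-.
$$

Sales are $\sigma_i=\min\{A_i+q_i,B_i+d_i\}$. The profit over $n$ periods is

$$
Z_n=\sum_{i=1}^n\bigl(\Pi_i-K_i\mathbf 1\{q_i>0\}\bigr),\qquad
\Pi_i=r_i\sigma_i-c_iq_i-h_iI_i^+-s_iI_i^-.
$$

The two models of [14] are $\theta_i=\phi_i=0$ and $\theta_i=\phi_i=1$. The hybrids are $(\theta_i,\phi_i)=(1,0)$ and $(0,1)$.

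### 2.3. Online and offline problems

An online strategy chooses $q_i$ after seeing only the demands $d_1,\dots,d_{i-1}$. It may use the cost data and may randomize. Demands do not depend on its random choices. The offline optimum $Z_n^*(\mathbf d)$ is the largest profit attainable when $n$ and $\mathbf d$ are known.

The online player knows that $n$ belongs to a finite set $\mathcal N$, whose largest element is $N$. Thus $\mathcal N=\{N\}$ represents a known horizon, and $\mathcal N=\{1,\dots,N\}$ represents an unknown one. Following Definition (5) of [14], a strategy has *guarantee $(\rho,\beta)$ on $\mathcal N$* if

$$
-\mathbb E Z_n(\mathbf d)\le(\rho-1)Z_n^*(\mathbf d)+\beta
\qquad\text{for all }n\in\mathcal N,\ \mathbf d\ge\mathbf 0.\tag{2}
$$

Its *performance ratio* is the infimum of the values $\rho\ge0$ for which some finite *additive term* $\beta$ works. The ratio is *strict* if $\beta=0$ works.

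We do not impose the assumption $Z_n^*(\mathbf d)>0$ of [14], which fails for small demands when all fixed costs are positive. Our lower bounds on ratios use only demands with positive offline profit, so they hold under either convention. Our lower bounds on additive terms use the full range of demands in (2).

## 3. The best-possible performance ratio

We compare two values of a unit of demand. The offline player can buy the unit in advance. Define the cheapest delivered cost $\bar c_i$ and the resulting value $v_i$ by

$$
\bar c_1=c_1,\qquad
\bar c_{i+1}=\min\Bigl\{c_{i+1},\frac{\bar c_i+h_i}{\theta_i}\Bigr\},\qquad
v_i=r_i-\bar c_i,
$$

where division by zero gives $+\infty$. Note that $v_i\ge m_i>0$.

An online player without stock must pay the shortage cost first, and can count on serving the unit only up to the next possible end of the horizon. Working backward from $N$, define

$$
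u_i=\begin{cases}-s_i,&i\in\mathcal N,\\ -s_i+\phi_iw_{i+1},&i\notin\mathcal N,\end{cases}
\qquad w_i=\max\{m_i,u_i\}>0.
$$

Every ordering plan then satisfies

$$
(u_i+s_i)I_i^-=\begin{cases}0,&i\in\mathcal N,\\ w_{i+1}B_{i+1},&i\notin\mathcal N.\end{cases}\tag{3}
$$

**Theorem 3.1.** *The best-possible performance ratio on $\mathcal N$, for both deterministic and randomized strategies, is*

$$
\rho^*=1+\max_{1\le i\le N}\frac{-u_i}{v_i}.
$$

*It is attained, with additive term $\rho^*\sum_{i\le N}K_i$, by ordering $q_i=B_i$ when $m_i\ge u_i$ and $q_i=0$ otherwise. In particular, the ratio is strict when there are no fixed ordering costs.*

Since $u_N=-s_N$, we have $\rho^*>1$. The next two lemmas prove the theorem.

**Lemma 3.1.** *The stated strategy has guarantee $(\rho^*,\rho^*\sum_{i\le N}K_i)$.*

*Proof of Lemma 3.1.* Fix $n\in\mathcal N$, truncate all vectors to $n$ coordinates, and put $\mathcal K=\sum_{i\le n}K_i$.

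The strategy never holds stock. If $m_i\ge u_i$, then $I_i^-=d_i$ and $\Pi_i=m_iB_i-s_id_i$. Otherwise, $I_i^-=B_i+d_i$ and $\Pi_i=-s_i(B_i+d_i)$. In both cases,

$$
\Pi_i+(u_i+s_i)I_i^-=w_iB_i+u_id_i.
$$

By (3), $(u_i+s_i)I_i^-$ is at most $w_{i+1}B_{i+1}$ for $i<n$, and it is zero for $i=n$. Summing gives $Z_n\ge\mathbf u'\mathbf d-\mathcal K$.

For each $i$, unwinding the recursion for $\bar c_i$ gives a period $t\le i$ in which an order of $1/(\theta_t\cdots\theta_{i-1})$ delivers one unit to period $i$, at purchase and holding cost $\bar c_i$. The offline player can supply every demand in this way. No shortage occurs, so the stock dynamics and variable costs are linear, and

$$
Z_n^*(\mathbf d)\ge\mathbf v'\mathbf d-\mathcal K.\tag{4}
$$

Therefore $-Z_n\le(\rho^*-1)\mathbf v'\mathbf d+\mathcal K\le(\rho^*-1)Z_n^*+\rho^*\mathcal K$. □

**Lemma 3.2.** *No randomized strategy has a performance ratio below $\rho^*$.*

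*Proof of Lemma 3.2.* Fix $i\le N$, let $n$ be the smallest element of $\mathcal N$ with $n\ge i$, and take $\mathbf d=\Delta\mathbf e_i$. For any plan, write $y_j=A_j+q_j$ for $j\le i$. We claim that

$$
Z_n\le v_i\min\{y_i,\Delta\}+u_i(\Delta-y_i)^+.\tag{5}
$$

For $j\le i$, the purchase costs through period $j$ and the holding costs through period $j-1$ total at least $\bar c_jy_j$. This follows by induction from

$$
(\bar c_j+h_j)y_j+c_{j+1}q_{j+1}\ge\bar c_{j+1}(\theta_jy_j+q_{j+1}).
$$

Hence

$$
\sum_{j\le i}\Pi_j\le v_i\min\{y_i,\Delta\}-s_iI_i^-.
$$

For $i<j\le n$ there is no new demand, so $\sigma_j+I_j^-=B_j$. Also $\sigma_j\le q_j$, because $A_j$ and $B_j$ cannot both be positive. Since $j-1\notin\mathcal N$, equation (3) gives

$$
\Pi_j+(u_j+s_j)I_j^-\le m_j\sigma_j+u_jI_j^-\le w_jB_j=(u_{j-1}+s_{j-1})I_{j-1}^-.
$$

These inequalities telescope to $\sum_{i<j\le n}\Pi_j\le(u_i+s_i)I_i^-$. As $I_i^-=(\Delta-y_i)^+$, the claim follows.

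Now choose $i$ to maximize $-u_i/v_i$, so that $u_i<0$. By (4) and (5), $0<Z_n^*\le v_i\Delta$ for large $\Delta$. Under an online strategy, $y_i$ is a finite random variable whose law does not depend on $\Delta$. Dominated convergence gives $\mathbb E\min\{y_i,\Delta\}/\Delta\to0$, and so $\mathbb EZ_n\le u_i\Delta+o(\Delta)$.

Dividing (2) by $\Delta$ and letting $\Delta\to\infty$ yields $-u_i\le(\rho-1)^+v_i$. Thus $\rho\ge\rho^*$. □

When every period may be the last, $u_i=-s_i$ for all $i$. This gives the following corollary.

**Corollary 3.1.** *On $\mathcal N=\{1,\dots,N\}$, the best-possible ratio is $1+\max_{i\le N}s_i/v_i$. It is attained by $q_i=B_i$, which uses no cost data.*

This is the lag-one strategy under full backlogging, and it never orders under lost sales. For perishable products, $v_i=m_i$. For durable products,

$$
v_i=r_i-\min_{t\le i}\,(c_t+h_t+\dots+h_{i-1}).
$$

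The corollary therefore settles all four models in the information setting of [14], where future cost data are hidden.

## 4. Perishable products with lost sales

Let $\theta_i=\phi_i=0$. Wagner [14, Theorem 3.2] attains the ratio $1+\max_is_i/m_i$, with an additive term, by ordering $K_i/m_i$ in each period. The uniqueness argument given there concerns strict ratios. Once an additive term is allowed, a different strategy is better.

**Theorem 4.1.** *In the perishable lost-sales model, let $\rho\ge1+\max_{i\le N}s_i/m_i$. The smallest additive term in (2), over deterministic or randomized strategies, is*

$$
\rho\sum_{i=1}^N\frac{s_iK_i}{m_i+s_i}.
$$

*It is attained by never ordering.*

*Proof of Theorem 4.1.* The offline profit in period $i$ is $\max\{m_id_i-K_i,-s_id_i\}$. The two expressions agree at $d_i^0=K_i/(m_i+s_i)$. If nothing is ordered, period $i$ contributes

$$
s_id_i-(\rho-1)\max\{m_id_i-K_i,-s_id_i\}
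$$

to $-Z_n-(\rho-1)Z_n^*$. This function increases up to $d_i^0$ and is nonincreasing afterward. Its maximum is $\rho s_id_i^0$, which proves the upper bound.

Conversely, every strategy has $Z_N\le Z_N^*$. Applying (2) at $\mathbf d^0$ gives $\beta\ge-\rho Z_N^*(\mathbf d^0)=\rho\sum_is_id_i^0$. □

If some $K_i>0$, the order $K_i/m_i$ is strictly suboptimal for the demand $d_i^0$. The strategy of [14] then needs a strictly larger additive term.

## 5. Durable products with backlogging

Throughout this section, $\theta_i=\phi_i=1$.

### 5.1. Zero fixed ordering costs

Corollary 3.1 evaluates the lag-one strategy when the horizon is unknown. We now evaluate it at a single horizon $n$, which is the quantity bounded in (1). Set $m_{n+1}=0$ and $\ell_i=s_i-m_{i+1}$. The profit from supplying a unit of period-$i$ demand by an order in period $t$ is

$$
\pi_{it}=\begin{cases}r_i-c_t-(h_t+\dots+h_{i-1}),&t\le i,\\ m_t-(s_i+\dots+s_{t-1}),&t>i,\end{cases}
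$$

where $t=n+1$ means that the unit is never supplied.

**Proposition 5.1.** *Without fixed ordering costs, the ratio $\rho_n$ of the lag-one strategy on $\{n\}$ satisfies*

$$
1+\frac{s_n}{v_n}\le\rho_n\le1+\max_{i\le n}\frac{\ell_i}{v_i}.
$$

*Its exact value is $1+1/z^*$, where*

$$
z^*=\min\Bigl\{z_n:\ z_0=0,\ \ \boldsymbol\ell'\mathbf d=1,\ \ \mathbf d\ge\mathbf 0,\ \ z_k\ge z_{j-1}+\sum_{i=j}^k\pi_{it}d_i\Bigr\}.
$$

*The last constraints range over $1\le j\le k\le n$ and $j\le t\le k$, with $t=n+1$ also allowed when $k=n$.*

*Proof of Proposition 5.1.* The lag-one strategy has $-Z_n=\boldsymbol\ell'\mathbf d$. Both $Z_n$ and $Z_n^*$ are positively homogeneous, so

$$
\rho_n-1=\sup_{\mathbf d\ge\mathbf 0,\ \mathbf d\ne\mathbf 0}\frac{\boldsymbol\ell'\mathbf d}{Z_n^*(\mathbf d)}.
$$

The two bounds follow from (4) and from $Z_n^*(\mathbf e_n)=v_n$, a consequence of (4) and (5).

To compute $Z_n^*$, we use the regeneration argument of Zangwill [16]. Fixing a weak sign for each $I_i$ makes the offline problem a linear program in $\mathbf q$ with a finite optimum. Some optimal plan is therefore a vertex of one of these programs. It has $I_n\le0$, since otherwise reducing its last order would increase profit.

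Cut the horizon after each period with $I_i=0$. Each piece has at most one order, since otherwise a small quantity could be shifted between two orders in either direction. Likewise, a final piece with $I_n<0$ has no order. A piece $[j,k]$ thus earns $\sum_{i=j}^k\pi_{it}d_i$ for one of the listed values of $t$. Conversely, every such partition and choice of supply periods defines a feasible plan.

For fixed $\mathbf d$, the least feasible $z_n$ is consequently $Z_n^*(\mathbf d)$. Normalizing $\boldsymbol\ell'\mathbf d=1$ completes the proof. □

The two bounds coincide if $s_i\le m_{i+1}$ for all $i<n$. They also coincide for stationary data.

**Remark 5.1.** For stationary data with $h\ge r$, the constant $\omega$ of [14] is zero, so (1) would give $\rho_n=1+ns/m$. The correct value is $1+s/m$. The discrepancy arises in [14, Lemma 4.3], where $\mathbf q$ is held constant in a maximization over $\mathbf d$, although lag-one orders depend on $\mathbf d$.

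**Remark 5.2.** The lag-one strategy need not be best-possible for a known horizon. Take $\mathcal N=\{3\}$, $c_i=h_i=1$, $\mathbf m=(1,1,M+1)$, and $\mathbf s=(M,1,1)$, with $M\ge2$. Then $\mathbf v=\mathbf m$ and $\mathbf u=(0,M,-1)$, so $\rho^*=1+1/(M+1)$. On $\mathbf d=\mathbf e_1$, the lag-one strategy earns $1-M$, while the offline optimum is $1$ by (4) and (5). Its ratio is therefore at least $M$.

### 5.2. Positive fixed ordering costs: A best-possible deterministic strategy

In §§5.2–5.3 the data are stationary and $K>0$. By Theorem 3.1, the best-possible ratio is $1+s/m$ for every $\mathcal N$. Write

$$
\lambda=\frac sm,\qquad \rho=1+\lambda,\qquad H=\frac{hs}{h+s},\qquad g=\frac{KH}{m}.
$$

Let $\beta_n^{\rm det}$ and $\beta_n^{\rm rand}$ be the infima of the additive terms achievable at ratio $\rho$ on $\{n\}$ by deterministic and randomized strategies. Our strategies do not use $n$, so the bounds below also hold for every horizon set with largest element $n$.

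The lag-one strategy needs an additive term of at least $K(n-1)$, as arbitrarily small positive demands show. Holding stock and tolerating some backlog reduces this substantially.

**Theorem 5.1.** *For stationary data with $K>0$, $h\le s$, and $s(h+s)\le mh$,*

$$
\beta_n^{\rm det}=gn+O(1).
$$

We first collect some tools. Put $G(x)=hx^++sx^-$, and define the cost of a plan as

$$
C=\sum_{i\le n}\bigl(K\mathbf 1\{q_i>0\}+G(I_i)\bigr).
$$

Total sales are $D_n-I_n^-$ and total purchases are $D_n+I_n$. Hence

$$
-Z_n=C-mD_n+mI_n^-+cI_n^+.\tag{6}
$$

Our upper bounds use an offline *comparison plan* with ending inventories $x_i$ and cost $C'$. If $I_n^+$ and $|x_n|$ are $O(1)$, applying (6) to both plans gives

$$
-Z_n-\lambda Z_n^*\le C+\lambda C'-\rho mD_n+mI_n^-+O(1).\tag{7}
$$

Given a width $Q>0$, we set $S=HQ/h$ and $b=HQ/s$. Then $S+b=Q$ and $G(S)=G(-b)=HQ$. This is the classical division of an order between stock and backlog (Hadley and Whitin [5]).

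Our lower bounds use weak duality for the facility-location formulation of lot sizing; see Krarup and Bilde [7] and Levi et al. [8]. The appendix proves the version we need.

**Lemma 5.1.** *Let $\tau(i,t)=h(i-t)^++s(t-i)^+$. If $\alpha$ satisfies $\sum_{i\le n}d_i(\alpha-\tau(i,t))^+\le K$ for every $t\le n$, then*

$$
Z_n^*(\mathbf d)\le(m-\alpha)D_n+\sum_{i\le n}d_i\bigl(\alpha-m-s(n+1-i)\bigr)^+.
$$

The next two lemmas prove Theorem 5.1. Both use $Q=K/m$, so that $G(S)=G(-b)=g$.

**Lemma 5.2.** *If $h\le s$, then $\beta_n^{\rm det}\ge gn-K$.*

*Proof of Lemma 5.2.* Fix a deterministic strategy and let $T=\lceil m/h\rceil$. Call a period *blocked* if one of the preceding $T-1$ periods had positive demand. Write $y_i=I_{i-1}+q_i$. If period $i$ is unblocked and $-b<y_i<S$, choose $d_i=y_i+b$. Otherwise choose $d_i=0$.

Each positive demand is less than $Q$ and leaves inventory at $-b$. Every unblocked period has $G(I_i)\ge g$.

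*The offline profit.* Positive demands are at least $m/h$ periods apart, and $\tau(i,t)\ge h|i-t|$. For a given $t$, at most two of them satisfy $h|i-t|<m$. If there are two, at $i<i'$, they lie on opposite sides of $t$, and

$$
(m-h|i-t|)+(m-h|i'-t|)=2m-h(i'-i)\le m.
$$

Thus $\sum_id_i(m-\tau(i,t))^+\le mQ=K$. Lemma 5.1 with $\alpha=m$ gives $Z_n^*\le0$.

*The online profit.* Cut the horizon after each positive demand. Call a piece's contribution to $C-mD_n-gn$ its *excess*. The first piece has no blocked period, so its excess is at least $-K$.

Each later piece starts with inventory $-b$. If it has no order, inventory stays there and its excess is zero. Suppose it has an order. It has at most $m/h$ blocked periods, and in these $G(I_i)$ falls short of $g$ by at most $gm/h=mS\le K$ in total. Its excess is therefore nonnegative if it has no demand, or if it has at least two orders.

It remains to consider a piece with one order, raising inventory to $y$, and with demand $d=y+b$. Inventory in each blocked period is then $-b$ or $y$. Since $G(y)\ge hy$, the total shortfall is at most

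$$
\frac mh(g-hy)=m(S-y)=K-md.
$$

This piece also has nonnegative excess. By (6), $-Z_n\ge gn-K$. Together with $Z_n^*\le0$, this proves the lemma. □

The matching strategy modifies an order-up-to rule. Let $\kappa=1-\lambda$. The strategy operates in cycles, each with a parameter $a\in[0,\lambda Q)$, starting with $a=0$.

1. In the first period of a cycle, order up to $S-\kappa a$.
2. Order nothing further until a period ends with inventory $-b-\xi$ for some $\xi>0$. That period completes the cycle.
3. Start the next cycle with parameter $a'=\xi$ if $\xi<\lambda Q$, and with $a'=0$ otherwise.

**Lemma 5.3.** *Under the hypotheses of Theorem 5.1, this strategy satisfies $-Z_n-\lambda Z_n^*\le gn+O(1)$ for all $n$ and $\mathbf d$.*

*Proof of Lemma 5.3.* The hypotheses imply $h+s\le m$, and

$$
0<\lambda<1,\qquad \lambda Q\le S,\qquad \lambda h\le s,\qquad \lambda s\le\kappa h.\tag{8}
$$

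In particular, each order-up-to level is positive.

*The comparison plan.* This plan enters a cycle with inventory $-a$. Its ending inventories during the cycle are

$$
x_i=\begin{cases}I_i-S-\lambda a,&I_i\ge0,\\ I_i+b,&-b\le I_i<0,\\ -a',&I_i=-b-\xi<-b.\end{cases}
$$

Just after the online order that opens the cycle, comparison inventory minus online inventory equals $-S-\lambda a$. The comparison plan's orders are the subsequent increments of this difference. In the three cases above, the difference equals $-S-\lambda a$, $b$, and $b+\xi-a'$.

Since $I_i$ is nonincreasing within a cycle, these increments are nonnegative, and the plan is feasible. It orders at most once per cycle, except for a possible second order when $\xi\ge\lambda Q$.

*Holding and shortage costs.* If $I_i\ge0$, put $z=S-I_i\ge\kappa a$. Then $-x_i=z+\lambda a\le z/\kappa$, and (8) gives

$$
G(I_i)+\lambda G(x_i)\le g-hz+\lambda sz/\kappa\le g.
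$$

If $-b\le I_i<0$, then

$$
G(I_i)+\lambda G(x_i)=g-sx_i+\lambda hx_i\le g.
$$

In the period that completes the cycle, the same sum equals $g+s\xi+\lambda sa'$.

*Summing over cycles.* A complete cycle has total demand $Q-\kappa a+\xi$. Let $E$ be its contribution to $C+\lambda C'-\rho mD_n-gn$. Using $mQ=K$ and $\rho m=m+s$, we obtain

$$
\begin{aligned}
E&\le\rho K+\lambda K\mathbf 1\{\xi\ge\lambda Q\}+s\xi+\lambda sa'-\rho m(Q-\kappa a+\xi)\\
&=\rho m\kappa a-m\xi+\lambda K\mathbf 1\{\xi\ge\lambda Q\}+\lambda sa'.
\end{aligned}\tag{9}
$$

If $\xi\ge\lambda Q$, then $a'=0$ and $\lambda K\le m\xi$. If $\xi<\lambda Q$, then $a'=\xi$ and

$$
-m\xi+\lambda sa'=-m(1-\lambda^2)a'=-\rho m\kappa a'.
$$

In both cases, $E\le\rho m\kappa(a-a')$. The contributions of all cycles before the last therefore sum to at most zero.

If the last cycle is incomplete, its contribution is at most $\rho K$, and $I_n^-\le b$. If it is complete, then $mI_n^-=mb+m\xi$, and (9) gives $E+mI_n^-=O(1)$. Finally, $I_n^+\le S$ and $|x_n|\le2Q$, so (7) completes the proof. □

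### 5.3. The value of randomization

We now remove the restrictions on $h$, $s$, and $m$.

**Theorem 5.2.** *For all stationary data with $K>0$,*

$$
\frac g\rho\,n-O(1)\le\beta_n^{\rm det}\le\rho^2g\,n+O(1),\tag{10}
$$

*and*

$$
\frac{\rho KH}{2(m+H)}\,n-O(1)\le\beta_n^{\rm rand}\le
\min\Bigl\{\frac{\rho^2KH}{2m+s-H},\ \rho K\Bigr\}\,n+O(1).\tag{11}
$$

*The two coefficients of $n$ in (11) lie between $g/2$ and $\rho^2g/2$, and differ by a factor of at most four. In particular, as $s/m\to0$, the deterministic growth rate is $(1+o(1))g$ and the randomized growth rate is $(1+o(1))g/2$.*

*Proof of Theorem 5.2.*

*The deterministic lower bound.* Use the adversary of Lemma 5.2 with $Q=K/(m+s)$ and no blocked periods. Every period has $G(I_i)\ge HQ$. Each positive demand is less than $Q$, and each one after the first requires a new order. Since $Z_n^*\le mD_n$, equation (6) gives

$$
-Z_n-\lambda Z_n^*\ge C-(m+s)D_n\ge nHQ-K=\frac g\rho\,n-K.
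$$

*The randomized lower bound.* Take the constant demand $d=KH/(2m(m+H))$. Comparing sums with integrals gives, for every $t$,

$$
d\sum_i(2m-\tau(i,t))^+\le d\Bigl(2m+\frac{2m^2}{h}+\frac{2m^2}{s}\Bigr)=K.
$$

Lemma 5.1 with $\alpha=2m$ yields $Z_n^*\le-mdn+dm^2/(2s)$. Every strategy satisfies $-\mathbb EZ_n-\lambda Z_n^*\ge-\rho Z_n^*$, which proves the lower bound in (11).

*A batch strategy.* The upper bounds use the classical fact that ordering in multiples of $Q$ preserves a uniformly distributed inventory position [5].

Fix $Q$ and $U\in(-b,S]$. Let $Y_i$ be the point of $(-b,S]$ congruent to $U-D_{i-1}$ modulo $Q$, and put $P_i=Y_i+D_{i-1}$. The increment

$$
P_{i+1}-P_i=Y_{i+1}-(Y_i-d_i)
$$

is a nonnegative multiple of $Q$. It is positive exactly when $Y_i-d_i\le-b$.

The online strategy makes its cumulative orders through period $i$ equal to $P_i^+$. The comparison plan makes its cumulative orders equal to $P_{i+1}^+$. Their inventories are

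$$
I_i=\max\{Y_i-d_i,-D_i\},\qquad x_i=\max\{Y_{i+1},-D_i\}.
$$

Consequently, $G(I_i)\le G(Y_i-d_i)$ and $G(x_i)\le G(Y_{i+1})$. Also $I_n^+\le S$, $|x_n|\le Q$, and $I_n^-\le b+d_n$. Each plan places at most $J+2$ orders, where $J$ counts the indices $i<n$ with $P_{i+1}>P_i$.

If $U$ is uniform, so is every $Y_i$. In that case $\mathbb EG(Y_i)=HQ/2$ and $\mathbb EJ=\sum_{i<n}\min\{d_i,Q\}/Q$, so

$$
\mathbb EC'\le\frac{nHQ}{2}+\frac KQ\sum_{i<n}\min\{d_i,Q\}+2K.\tag{12}
$$

*The randomized upper bound.* Take $U$ uniform and $Q=2\rho K/(2m+s-H)$. The function $\psi(d)=\mathbb EG(U-d)-HQ/2$ is convex and has slope at most $s$. Moreover, $\psi(0)=0$ and $\psi(Q)=(H+s)Q/2$. Hence

$$
\psi(d)\le\frac{H+s}{2}\min\{d,Q\}+s(d-Q)^+\le sd.
$$

Taking expectations in (7) gives

$$
\begin{aligned}
-\mathbb EZ_n-\lambda Z_n^*\le{}&\frac{\rho nHQ}{2}
+\sum_{i<n}\Bigl[\psi(d_i)+\frac{\rho K}{Q}\min\{d_i,Q\}-\rho md_i\Bigr]\\
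&+\bigl[\psi(d_n)-sd_n\bigr]+O(1).
\end{aligned}
$$

Our choice of $Q$ makes $(H+s)/2+\rho K/Q=\rho m$. Every bracket is therefore nonpositive, and $\rho HQ/2=\rho^2KH/(2m+s-H)$. The alternative bound $\rho Kn$ follows from Theorem 3.1 with an unknown horizon.

*The deterministic upper bound.* Take $Q=\rho K/m$. Use $U=S$ for the online strategy, and keep $U$ uniform for the comparison plan. The online strategy has $J\le(P_n-P_1)/Q\le D_{n-1}/Q$ and $G(I_i)\le HQ+sd_i$. By (7) and (12),

$$
-Z_n-\lambda Z_n^*\le\Bigl(1+\frac\lambda2\Bigr)nHQ+sD_n+\frac{\rho K}{Q}D_{n-1}+md_n-\rho mD_n+O(1).
$$

The demand terms cancel, and $(1+\lambda/2)HQ\le\rho^2g$.

*Comparison of the coefficients.* Since $H<s$, both coefficients in (11) lie in $[g/2,\rho^2g/2]$. If $H\le m$, their ratio is at most $2\rho(m+H)/(2m+s-H)\le4$. If $H\ge m$, it is at most $2(m+H)/H\le4$. □

### 5.4. The asymptotic case

Consider the discounted data of [14, §4.4]: $K_i=0$ and $(r_i,c_i,h_i,s_i)=\delta^i(r,c,h,s)$, with $0<\delta<1$. Here $v_i=m\delta^i$, where $m=r-c$. By Theorem 3.1 and Corollary 3.1, the lag-one strategy is best-possible at every finite horizon, with strict ratio $1+s/m$. This value replaces the bounds of [14, Theorem 4.2], whose upper bound is $1+s/(m(1-\delta))$.

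The ratio is smaller still if operations never end. In that case we admit all demands with $V=\sum_i\delta^id_i<\infty$, define profit as $Z_\infty=\limsup_nZ_n$, and use (2) with $n=\infty$.

**Theorem 5.3.** *In this discounted infinite-horizon model, the best-possible deterministic and randomized ratios both equal $1-\delta+s/m$. The lag-one strategy attains this ratio strictly.*

*Proof of Theorem 5.3.* Cumulative sales never exceed cumulative orders or cumulative demand. Since $\delta^i$ decreases, summation by parts shows that $\sum_{i\le n}\delta^i\sigma_i$ is at most both $\sum_{i\le n}\delta^iq_i$ and $V$. Every plan thus satisfies

$$
Z_n\le m\sum_{i\le n}\delta^i\sigma_i-s\delta I_1^-\le mV.\tag{13}
$$

Ordering $q_i=d_i$ earns $mV$ in the limit, so $Z_\infty^*=mV$. The lag-one strategy earns $(m\delta-s)V$, which proves the upper bound.

For the lower bound, take $\mathbf d=\Delta\mathbf e_1$. Then $Z_\infty^*=m\delta\Delta$, and (13) gives

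$$
\mathbb EZ_\infty\le\delta(m\delta-s)\Delta+\delta(m+s)\,\mathbb E\min\{q_1,\Delta\}.
$$

The last term is $o(\Delta)$. Letting $\Delta\to\infty$ completes the proof. □

## 6. Future research

The best-possible ratio is now known in all the models above, but the best additive term is not. For durable products with backlogging, we have not determined the exact deterministic growth rate outside the range of Theorem 5.1, or the exact randomized rate at a fixed value of $s/m$. The best additive term also remains open for that model with time-varying data, and for the two hybrid models.

## Appendix A. Proof of Lemma 5.1

Fix a plan. Let $\hat q_t=q_1+\dots+q_t$, with $\hat q_0=0$ and $\hat q_{n+1}=\infty$. Match demand to supply in order of arrival by letting $f_{it}$ be the length of

$$
(D_{i-1},D_i]\cap(\hat q_{t-1},\hat q_t].
$$

Then $\sum_{t\le n+1}f_{it}=d_i$, and $f_{it}=0$ whenever $t\le n$ and $q_t=0$. For each $j\le n$,

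$$
I_j^-=\sum_{i\le j<t}f_{it},\qquad I_j^+\ge\sum_{t\le j<i}f_{it}.
$$

It follows that $\sum_jG(I_j)\ge\sum_{i,t}\tau(i,t)f_{it}$. Equation (6) now gives

$$
\begin{aligned}
Z_n-(m-\alpha)D_n\le{}&\sum_{t\le n}\Bigl[\sum_i(\alpha-\tau(i,t))f_{it}-K\mathbf 1\{q_t>0\}\Bigr]\\
&+\sum_i\bigl(\alpha-m-s(n+1-i)\bigr)f_{i,n+1}.
\end{aligned}
$$

Since $0\le f_{it}\le d_i$, each bracket is nonpositive by hypothesis. The last sum is at most $\sum_id_i(\alpha-m-s(n+1-i))^+$. □
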